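# A Short Proof that Good Kernels are Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel can be judged by the margin it creates in its feature space, or by how well it measures similarity between examples. Balcan, Blum and Srebro proved that a kernel that is good in the first sense is also good in the second. Their proof dualizes a support vector machine defined over the whole data distribution, and needs a further reduction to pass from hinge loss to margin violations.

We give a proof that uses no duality, representer theorem or compactness. We shrink the given separator and approximate it, in norm, by a weighted average of the signed examples. Expanding a square shows that this average loses little margin. Both forms of the theorem follow directly, for arbitrary distributions. The argument also improves the constants, and a two-point example shows that the new ones are optimal.

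## 1 Introduction

Kernels are usually designed as measures of similarity, but analyzed through margins in an implicit Hilbert space. Balcan, Blum and Srebro [2], combining [1] and [12], reconciled the two views. They call a pairwise function good if the examples can be given weights in $[0,1]$ so that most points have noticeably more weighted similarity to their own class than to the other. A short sampling argument shows that this condition suffices for learning. The central theorem, which makes their theory a generalization of the kernel theory, is that every large-margin kernel satisfies the condition. It has one form for margin violations and one for the hinge loss [2, Theorems 7 and 8], and it is the subject of this paper.

The difficulty is to find *bounded* weights. The simplest proof we know of, due to Srebro [12] and given in [2], reads them off the dual solution of a regularized SVM. For finite distributions this uses quadratic programming duality. For general distributions it uses an infinite-dimensional minimax theorem and an optimal dual variable. Since the method needs a convex loss, margin violations are handled afterwards, by conditioning on the well-separated points, applying the hinge-loss result, and undoing the conditioning. Kar and Jain [11] later adapted the method to regression and ranking. One could replace the dualization by a representer theorem for distributions [13, Chapter 5], but this only moves the construction of the weights into that theorem.

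**Our Results:** We choose the weights without looking at any loss function. Given a separator $\beta$, we take a weighted average of the signed examples that is nearly as close as possible to a small multiple $t\beta$. We show that its margins fall short of those of $t\beta$ by at most about $t^2/4$ on average (Lemma 1). The margins of $t\beta$ are linear in $t$ and the shortfall is quadratic, so for small $t$ little is lost.

Each form of the theorem then takes a few lines. For kernel margin $\gamma$, initial error $\epsilon_0$ and additional error $\epsilon_1$, the similarity margins in [2] are $\frac12(1-\epsilon_0)\epsilon_1\gamma^2$ for margin violations and $2\epsilon_1\gamma^2$ for the hinge loss. We obtain every margin below $\epsilon_1\gamma^2$ and $4\epsilon_1\gamma^2$ respectively, and show that the constants $1$ and $4$ cannot be increased.

## 2 Background and Notation

A learning problem is a distribution $P$ over pairs $(x,y)\in X\times\{-1,1\}$. A kernel is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $X$ into a real Hilbert space $\mathcal H$. As in [2], we assume $K(x,x)\le1$, and until Section 4 we take the label to be a function $y(x)$ of the point. We write $[s]_+=\max(s,0)$ and
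$$z(x)=y(x)\phi(x),\qquad\text{so that }\|z(x)\|\le1 .$$
All expectations are under $P$, and all margin parameters are positive. The next two definitions are those of [2].

**Definition 1.** *$K$ is **$(\epsilon,\gamma)$-kernel-good** if some $\beta$ with $\|\beta\|\le1$ has $\Pr(\langle\beta,z\rangle<\gamma)\le\epsilon$. It is $(\epsilon,\gamma)$-kernel-good **in hinge loss** if some such $\beta$ has $\mathbf E\big[[1-\langle\beta,z\rangle/\gamma]_+\big]\le\epsilon$.*

A *weighting* is a measurable function $w:X\to[0,1]$. Its *similarity margin* at $x$ is
$$m_w(x)=\mathbf E_{x'}\big[y(x)y(x')w(x')K(x,x')\big].$$

**Definition 2.** *$K$ is an **$(\epsilon,\gamma)$-good similarity function** if some weighting $w$ has $\Pr(m_w<\gamma)\le\epsilon$. It is an $(\epsilon,\gamma)$-good similarity function **in hinge loss** if some weighting $w$ has $\mathbf E\big[[1-m_w/\gamma]_+\big]\le\epsilon$.*

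To each weighting we associate the vector $v_w=\mathbf E[wz]$, that is, the element of $\mathcal H$ with $\langle u,v_w\rangle=\mathbf E[w\langle u,z\rangle]$ for all $u$. (As usual, the functions $\langle u,z(\cdot)\rangle$ are assumed measurable.) Directly from the definitions,
$$m_w(x)=\langle v_w,z(x)\rangle\qquad\text{and}\qquad\|v_{w'}-v_w\|\le\mathbf E|w'-w|\le1. \tag{2.1}$$

## 3 From Good Kernels to Good Similarity Functions

We prove the following two statements for every learning problem, every $\epsilon_1>0$ and every $0<c<1$.

**Theorem 1 (Main, Margin Violations).** *An $(\epsilon_0,\gamma)$-kernel-good kernel is an $(\epsilon_0+\epsilon_1,\;c\,\epsilon_1\gamma^2)$-good similarity function.*

**Theorem 2 (Main, Hinge Loss).** *A kernel that is $(\epsilon_0,\gamma)$-kernel-good in hinge loss is an $(\epsilon_0+\epsilon_1,\;4c\,\epsilon_1\gamma^2)$-good similarity function in hinge loss.*

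Taking $c=\frac12$ gives Theorems 7 and 8 of [2], the former without the loss of the factor $1-\epsilon_0$. For $c>1$ both statements are false, as the next result shows when $\gamma$ is small.

**Theorem 3 (Tightness).** *Let $0<\gamma<1/\sqrt2$ and $0<\epsilon_1<\frac12$. For each $\gamma'>\epsilon_1\gamma^2/(1-\gamma^2)$, some learning problem has a $(0,\gamma)$-kernel-good kernel that is not an $(\epsilon_1,\gamma')$-good similarity function. The same holds in hinge loss for each $\gamma'>4\epsilon_1\gamma^2/(1-\gamma^2)$.*

Section 3.1 constructs the weights, and Sections 3.2 and 3.3 deduce Theorems 1 and 2. Section 3.4 gives the example for Theorem 3.

### 3.1 Approximating a Separator by a Weighting

**Lemma 1.** *For every $u\in\mathcal H$ and $\eta>0$ there is a weighting $w$ with*
$$\mathbf E\big[[\langle u,z\rangle-m_w]_+\big]\le\tfrac14\|u\|^2+\eta .$$

*Proof.* We may assume $\eta\le1$. Choose $w$ so that $\|u-v_w\|^2$ is within $\eta^2$ of its infimum over all weightings, and put $v=v_w$ and $r=u-v$. By (2.1), $\langle u,z\rangle-m_w=\langle r,z\rangle$. Let $w'$ be the indicator of the set where this quantity is positive, and put $v'=v_{w'}$.

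The function $(1-\eta)w+\eta w'$ is a weighting, with vector $v+\eta(v'-v)$. By the choice of $w$, and since $\|v'-v\|\le1$,
$$\|r\|^2-\eta^2\;\le\;\|r-\eta(v'-v)\|^2\;\le\;\|r\|^2-2\eta\langle r,v'-v\rangle+\eta^2. \tag{3.1}$$
Thus $\langle r,v'\rangle\le\langle r,v\rangle+\eta$, and so
$$\mathbf E\big[[\langle r,z\rangle]_+\big]=\langle r,v'\rangle\le\langle u-v,v\rangle+\eta=\tfrac14\|u\|^2-\|v-\tfrac12u\|^2+\eta. \tag{3.2}$$
Dropping the subtracted square gives the claim. □

Now let $\|\beta\|\le1$ and $t>0$. The lemma, with $u=t\beta$ and $\eta=\frac{t^2}{4c}-\frac{t^2}{4}$, gives a weighting $w$ whose *shortfall* $D=[t\langle\beta,z\rangle-m_w]_+$ satisfies
$$\mathbf E[D]\le\frac{t^2}{4c}. \tag{3.3}$$

### 3.2 Proof of Theorem 1: Bounding the Margin Violations

Let $\beta$ be as in Definition 1, and use (3.3) with $t=2c\epsilon_1\gamma$. At a point where $m_w<t\gamma/2$, either $\langle\beta,z\rangle<\gamma$ or $D>t\gamma/2$. By Markov's inequality,
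$$\Pr(m_w<t\gamma/2)\le\epsilon_0+\frac{2\,\mathbf E[D]}{t\gamma}\le\epsilon_0+\frac{t}{2c\gamma}=\epsilon_0+\epsilon_1 .$$
The margin is $t\gamma/2=c\epsilon_1\gamma^2$, as claimed. □

### 3.3 Proof of Theorem 2: Bounding the Hinge Loss

Let $\beta$ be as in the hinge-loss part of Definition 1, and use (3.3) with $t=4c\epsilon_1\gamma$. Since $[a+b]_+\le[a]_++[b]_+$,
$$\mathbf E\Big[\Big[1-\frac{m_w}{t\gamma}\Big]_+\Big]\le\mathbf E\Big[\Big[1-\frac{\langle\beta,z\rangle}{\gamma}\Big]_+\Big]+\frac{\mathbf E[D]}{t\gamma}\le\epsilon_0+\frac{t}{4c\gamma}=\epsilon_0+\epsilon_1 .$$
The margin is $t\gamma=4c\epsilon_1\gamma^2$, as claimed. □

This completes the proof of the theorem of [2] in both forms. Nothing below is needed for it.

**Note:** With compactness one can also take $c=1$. The weightings form a closed, bounded, convex subset of $L^2(P)$, which is therefore weakly compact. The function $w\mapsto\|u-v_w\|^2$ is convex and continuous, hence weakly lower semicontinuous, so it attains its infimum. A minimizer serves for every $\eta$ in the proof of Lemma 1. The lemma therefore holds with $\eta=0$, and (3.3) holds with $c=1$.

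### 3.4 Proof of Theorem 3: Tightness

As in the four-point example of [2, 12], the obstacle is a point of small probability whose margin the heavy points cannot supply. Let $a=\gamma/\sqrt{1-\gamma^2}<1$. Take the standard inner product on $\mathbb R^2$ and the distribution
$$
\begin{aligned}
x_1&=(a,0), & y_1&=1, & p_1&=p,\\
x_2&=(0,-1), & y_2&=-1, & p_2&=1-p.
\end{aligned}
$$
The unit vector $\beta=(\sqrt{1-\gamma^2},\gamma)$ has margin exactly $\gamma$ on both points, so the kernel is $(0,\gamma)$-kernel-good in both senses. The two points are orthogonal, so every weighting has
$$m_w(x_1)=p\,w(x_1)\,a^2\le pa^2. \tag{3.4}$$

If $\gamma'>\epsilon_1a^2$, choose $p\in(\epsilon_1,1)$ with $pa^2<\gamma'$. Then $x_1$, whose probability exceeds $\epsilon_1$, violates margin $\gamma'$ under every weighting.

If $\gamma'>4\epsilon_1a^2$, choose $p=2\epsilon_1$, so that $pa^2<\gamma'/2$. Under every weighting the hinge loss at $x_1$ exceeds $\frac12$, and so the expected hinge loss exceeds $\epsilon_1$. □

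**Note:** Requiring $K(x,x)=1$ would not improve the constants. Replace $x_1$ by the $N$ unit vectors $ae_1+\sqrt{1-a^2}\,e_{i+2}\in\mathbb R^{N+2}$, for $1\le i\le N$, each positive and of probability $p/N$. Each has similarity margin at most $p(a^2+1/N)$, so the strict inequalities above survive for large $N$.

## 4 Probabilistic Labels

When the label is not determined by the point, the definition in [2, Section 5] lets the weight depend on both $x$ and $y$. Our proofs apply unchanged, with $z=y\phi(x)$, $w$ and $m_w$ read as functions of the pair $(x,y)$. Theorems 1 and 2 therefore hold for noisy problems too.

Purely random labels give a two-sided version of Lemma 1. Fix any distribution on $X$, a vector $f\in\mathcal H$ and $B>0$, and let $y$ be an independent uniform sign. Then $\mathbf E\big[[\langle r,z\rangle]_+\big]=\frac12\mathbf E|\langle r,\phi(x)\rangle|$ for every $r$. Apply the lemma with $u=f/(2B)$ and $\eta=0$, and set
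$$s(x)=B\big(w(x,1)-w(x,-1)\big)\in[-B,B].$$
Since $2Bv_w=\mathbf E[s\phi]$, we get
$$\mathbf E_x\Big|\langle f,\phi(x)\rangle-\mathbf E_{x'}\big[s(x')K(x,x')\big]\Big|\le\frac{\|f\|^2}{4B}. \tag{4.1}$$
Now consider any loss that is $L$-Lipschitz in the prediction, convex or not. By (4.1), weights bounded by $B=L/(4\epsilon_1\gamma^2)$ match the expected loss of $f=\beta/\gamma$ to within $\epsilon_1$. This includes the $O(1/(\epsilon_1\gamma^2))$ bound of Kar and Jain [11] for real-valued regression.

## 5 Conclusions

A good kernel is a good similarity function because a short vector can be imitated by a bounded weighting of the data, with an average loss of margin quadratic in its length. Scaling the separator by $t$ leaves margin $t\gamma$ and costs about $t^2/4$. Keeping the cost to an $\epsilon_1$ fraction of the margin gives the rate $\epsilon_1\gamma^2$. Because the comparison is between margins rather than losses, one lemma covers both notions of error.

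**Related Work:** The theorem and its rate are due to Balcan, Blum and Srebro [1, 2, 12], and the ingredients of Lemma 1 are classical. Inequality (3.1) is an approximate form of the textbook characterization of the nearest point in a convex set, and is the step used in the algorithms of Frank and Wolfe [8] and Gilbert [9]. Similar steps underlie greedy approximation in Hilbert space [10]. In finite dimensions the set of all $v_w$ is a zonoid, and the first equality in (3.2) is the standard formula for its support function [5].

Nearest points and bounded weights also appear in geometric accounts of SVM training [3, 7], and the connection with zonotopes is made in [4]. Those accounts interpret the SVM dual through sets built from the two classes, whereas we approximate a rescaled separator that is already given. Imitating the margins of a given predictor was used by Cotter, Shalev-Shwartz and Srebro [6] to obtain sparse SVMs. What is new here, to our knowledge, is the use of these ingredients to prove the kernel-to-similarity theorem, together with the optimal constants.
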